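# Contextual bandit margin bounds: A short proof by perturbed leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the margin bound of Foster and Krishnamurthy (2018) for adversarial contextual bandits, and of the full-information theorem behind it. The learner follows a leader perturbed by a random path in a worst-case tree. One use of midpoint convexity bounds its regret, so neither the minimax theorem nor symmetrization is needed. Both theorems are obtained in full generality, with smaller constants. In the bandit bound, one term disappears and the square-root term improves by a factor of $\sqrt K$.

## 1 Introduction

A contextual bandit learner sees a context, picks one of $K$ actions, and learns the loss of that action only. Foster and Krishnamurthy (2018) extended the margin theory of classification to the adversarial version of this problem. Their central theorem bounds regret against the margin loss of an arbitrary regressor class in terms of its sequential metric entropy. Its main ingredient is a full-information bound that combines a local norm term with a Dudley integral.

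Their proof begins with the value of a repeated game. It exchanges the players in each round by the minimax theorem, rearranges the nested expression, introduces a tangent sequence, and symmetrizes. It then chains a quadratic function of the losses, rescales, and bounds the variance of a normalized ramp-loss policy.

This paper proves both theorems directly, using three observations.

1. **Convexity replaces minimax duality and symmetrization.** Place the current example at the root of a tree. One branch accounts for the loss of a perturbed leader, and the other moves the potential by twice the true update. Averaging the branches gives the one-round regret inequality. This is the main new step.
2. **Only linear increments need to be chained.** The quadratic part of the process is monotone in the loss, so it can be handled entirely at the coarsest scale. The ranges of the losses and predictions then drop out, and no rescaling is needed.
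3. **Projecting scores onto the simplex removes the surrogate variance analysis.** What remains is the usual importance-weighting calculation.

The proofs invoke no result from online learning. We do not revisit the efficient algorithms in the second part of Foster and Krishnamurthy's paper.

### 1.1 Preliminaries

Fix a context set $\mathcal X$, actions $\mathcal A=\{1,\dots,K\}$, and a horizon $T$. In round $t$ the adversary selects $x_t\in\mathcal X$ and $\ell_t\in[0,1]^K$ as a function of the past actions. The learner sees $x_t$, draws $a_t$, and sees $\ell_t(a_t)$. Randomized adversaries are handled by conditioning on their randomness.

The benchmark is a nonempty class $\mathcal F$ of functions $f:\mathcal X\to\mathbb R^K$ with $\sum_a f(x)_a=0$. For $\gamma>0$, the margin loss of $f$ is
$$L_T^\gamma(f)=\sum_{t=1}^T\sum_{a\in\mathcal A}\ell_t(a)\mathbf 1\{f(x_t)_a\ge-\gamma\}.$$

Write $u_+=\max\{u,0\}$, coordinatewise for vectors. We turn a score vector $s\in\mathbb R^K$ into a distribution $\pi(s)\in\Delta(\mathcal A)$ by setting
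$$\pi(s)_a=\frac{(s_a-\tau(s))_+}{\gamma},\qquad\text{where }\tau(s)\text{ solves }\sum_a(s_a-\tau)_+=\gamma .$$
This is the Euclidean projection of $s/\gamma$ onto the simplex, also called sparsemax (Martins and Astudillo, 2016).

**Lemma 1 (Scores to policies).** *The map $\pi$ is well defined and $(2/\gamma)$-Lipschitz in $\ell_\infty$. If $\sum_a s_a=0$, then $\pi(s)_a\le\mathbf 1\{s_a\ge-\gamma\}$ for every $a$.*

**Related work.** The route from regret to tree processes through minimax duality and symmetrization is due to Rakhlin, Sridharan and Tewari (2015a). Foster, Rakhlin and Sridharan (2015) extended it to adaptive bounds, and Foster and Krishnamurthy (2018) follow that extension. We know of no other proof of their two theorems.

The closest precedent for our strategy is Rakhlin, Shamir and Sridharan (2012). Our potential is their conditional sequential Rademacher complexity with offsets added, and their Section 7.4 already draws a random path in a worst-case tree. Their learner solves a one-round minimax problem, and its analysis uses the minimax theorem and symmetrization. Ours plays the perturbed leader, as in Hannan (1957) and Kalai and Vempala (2005). The view of that leader as a gradient of a convex potential is developed by Abernethy et al. (2014). We have not seen the midpoint argument of Lemma 3 elsewhere.

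Other direct analyses treat more restricted settings. Cesa-Bianchi et al. (2017) give explicit chaining algorithms for Lipschitz policies. Banihashem and Hajiaghayi (2026) use a leader with history-dependent perturbations for finite classes and i.i.d. contexts.

We retain several ingredients from earlier work and reprove them here. Chaining on trees comes from Rakhlin, Sridharan and Tewari (2015b). Our offset process is, after rewriting, the one that Foster and Krishnamurthy reach by symmetrization. The downward shift of the coarsest cover is also theirs, adapted from Rakhlin and Sridharan (2015). The bandit reduction is that of Exp4 (Auer et al., 2002), with the variance computed as in the simplex case of Foster and Krishnamurthy's variance lemma.

## 2 Achievable regret bounds

This section states the two theorems and describes the strategy that attains them. As with Exp4, we first obtain a full-information bound involving the learner's own squared losses, and then apply it to importance-weighted estimates. All proofs are in the appendices.

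**Full-information regret bound.** Let $\mathcal S,\mathcal L\subset\mathbb R^K_+$ be bounded, and let $\mathcal G$ be a nonempty class of functions $\mathcal X\to\mathcal S$. In round $t$ the learner sees $x_t$, chooses a distribution $p_t$ on $\mathcal S$, and then sees $\ell_t\in\mathcal L$. Set
$$L_t(g)=\sum_{i=1}^t\langle g(x_i),\ell_i\rangle,\qquad \mathrm{Reg}_T=\sum_{t=1}^T\mathbb E_{s\sim p_t}\langle s,\ell_t\rangle-\inf_{g\in\mathcal G}L_T(g).$$

A *tree* $\mathbf z$ of depth $n$ is a sequence of maps $\mathbf z_t$ on $\{\pm1\}^{t-1}$, for $t=1,\dots,n$. Along a path $\sigma\in\{\pm1\}^n$ we abbreviate $\mathbf z_t(\sigma_{1:t-1})$ to $\mathbf z_t$. Random paths are always uniform.

**Definition 1.** A set $V$ of $\mathbb R^K$-valued trees is an *$\varepsilon$-cover* of $\mathcal G$ on an $\mathcal X$-valued tree $\mathbf x$ of depth $T$ if, for every $g\in\mathcal G$ and every path, some $\mathbf v\in V$ satisfies $\max_t\|g(\mathbf x_t)-\mathbf v_t\|_\infty\le\varepsilon$ on that path. Let $\mathcal N_{\infty,\infty}(\varepsilon,\mathcal G,T)$ be the supremum over $\mathbf x$ of the smallest size of such a cover, and put
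$$H_{\mathcal G}(\varepsilon)=\log\mathcal N_{\infty,\infty}(\varepsilon,\mathcal G,T),\qquad I_{\mathcal G}(\alpha,\beta)=\int_\alpha^\beta\sqrt{H_{\mathcal G}(\varepsilon)}\,d\varepsilon .$$
The same definitions apply to $\mathcal F$.

**Theorem 2.** *For all $\eta,\lambda>0$ and $\beta>\alpha>0$, there is a strategy that guarantees, on every sequence,*
$$
\begin{aligned}
\mathrm{Reg}_T\le{}&2\eta\sum_{t=1}^T\mathbb E_{s\sim p_t}\langle s,\ell_t\rangle^2+\frac{H_{\mathcal G}(\beta/2)}{\eta}+8\alpha\sum_{t=1}^T\|\ell_t\|_1\\
&+\Big(6\lambda\sum_{t=1}^T\|\ell_t\|_1^2+\frac{25}{\lambda}\Big)I_{\mathcal G}(\alpha,\beta).
\end{aligned}
$$

Suppose that $\|\ell\|_1\le R$ on $\mathcal L$ and $\|s\|_\infty\le B$ on $\mathcal S$. Substitute $\eta/(RB)$ for $\eta$ and $\lambda/R$ for $\lambda$. The bound is then, term by term, at most
$$
\begin{aligned}
&\frac{2\eta}{RB}\sum_t\mathbb E_{s\sim p_t}\langle s,\ell_t\rangle^2+\frac{4RB}{\eta}H_{\mathcal G}(\beta/2)+3e^2\alpha\sum_t\|\ell_t\|_1\\
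&\quad+24e\Big(\frac{\lambda}{4R}\sum_t\|\ell_t\|_1^2+\frac R\lambda\Big)I_{\mathcal G}(\alpha,\beta).
\end{aligned}
$$
This is the full-information theorem of Foster and Krishnamurthy, which they state for $\eta\le1$.

To describe the strategy, define
$$h_{+1}(y)=2y-4\eta y^2,\qquad h_{-1}(y)=-2y,$$
and fix a bounded function $b:\mathcal L\to\mathbb R$. An $(\mathcal X\times\mathcal L)$-valued tree $(\mathbf x,\boldsymbol\ell)$ of depth $n$ defines a random function on $\mathcal G$,
$$W(g)=\sum_{i=1}^n\Big[h_{\sigma_i}\big(\langle g(\mathbf x_i),\boldsymbol\ell_i\rangle\big)-b(\boldsymbol\ell_i)\Big],$$
which we call a *playout* of depth $n$. For bounded $L:\mathcal G\to\mathbb R$, let
$$\Phi_n(L)=\sup_{W\text{ of depth }n}\ \mathbb E_\sigma\sup_{g\in\mathcal G}\,[W(g)-L(g)].$$
This quantity is finite, and $\Phi_0(L)=-\inf_gL(g)$. It is convex in $L$, because suprema and averages preserve convexity.

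> **Algorithm 1 (Perturbed leader, tolerance $\delta>0$).** In round $t$, let $n=T-t$.
>
> 1. Choose a playout $W$ of depth $n$, and a leader $g_\sigma\in\mathcal G$ for each path $\sigma$, such that
> $$\mathbb E_\sigma[W(g_\sigma)-L_{t-1}(g_\sigma)]\ge\Phi_n(L_{t-1})-\delta .$$
> 2. Let $p_t$ be the law of $g_\sigma(x_t)$ for a random path $\sigma$.

Step 1 is possible by the definition of $\Phi_n$. Each $p_t$ has finite support, so no compactness or measurability assumption is needed. Theorem 2 follows by combining the next two lemmas.

**Lemma 3 (Regret of the perturbed leader).** *Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le2\eta\sum_{t=1}^T\mathbb E_{s\sim p_t}\langle s,\ell_t\rangle^2+\sum_{t=1}^Tb(\ell_t)+\Phi_T(0)+\frac{T\delta}{2}.$$

**Lemma 4 (Initial potential).** *Suppose that $H_{\mathcal G}(\beta/2)$ and $I=I_{\mathcal G}(\alpha,\beta)$ are finite. For $b(\ell)=8\alpha\|\ell\|_1+6\lambda I\|\ell\|_1^2$,*
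$$\Phi_T(0)\le\frac{H_{\mathcal G}(\beta/2)}{\eta}+\frac{24I}{\lambda}.$$

**Bandit reduction and variance control.** Given $\mu\in(0,1/K]$, run the strategy of Theorem 2 with $\mathcal G=\pi\circ\mathcal F$, $\mathcal S=\Delta(\mathcal A)$ and $\mathcal L=[0,1/\mu]^K$. In round $t$, set
$$q_t=\mathbb E_{s\sim p_t}[s],\qquad P_t(a)=(1-K\mu)q_t(a)+\mu .$$
Draw $a_t\sim P_t$, and return the estimate $\hat\ell_t(a)=\ell_t(a)\mathbf 1\{a_t=a\}/P_t(a)$ to the strategy.

**Theorem 5 (Contextual bandit margin bound).** *For all $\beta>\alpha>0$, $\mu\in(0,1)$ and $\gamma>0$, there is a contextual bandit strategy with*
$$
\begin{aligned}
\mathbb E\sum_{t=1}^T\ell_t(a_t)\le{}&\inf_{f\in\mathcal F}\mathbb E\,L_T^\gamma(f)+2\sqrt{2KT\,H_{\mathcal F}(\beta/2)}+\mu KT\\
&+\frac1\gamma\Big(17\alpha KT+49\sqrt{\frac{KT}{\mu}}\,I_{\mathcal F}(\alpha,\beta)\Big).
\end{aligned}
$$

Under the same hypotheses, Foster and Krishnamurthy bound the margin regret by
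$$4\sqrt{2K^2T\,H_{\mathcal F}(\beta/2)}+\mu KT+\frac8\mu H_{\mathcal F}(\beta/2)+\frac1\gamma\Big(3e^2\alpha KT+24e\sqrt{\frac{KT}{\mu}}\,I_{\mathcal F}(\alpha,\beta)\Big).$$
Since $17<3e^2$ and $49<24e$, Theorem 5 implies their theorem for every choice of parameters.

**Rates for specific classes.** Every consequence of the original bound carries over. For small classes, the dependence on $K$ improves.

**Example 1 (Parametric classes).** Take $\beta=\gamma/(KT)$, $\alpha=\beta/2$ and $\mu=1/(2KT)$. Since $I_{\mathcal F}(\alpha,\beta)\le\alpha\sqrt{H_{\mathcal F}(\alpha)}$, the margin regret is $O\big(1+\sqrt{KT\,H_{\mathcal F}(\alpha)}\big)$. For entropy of order $d\log(1/\varepsilon)$, this gives $O\big(\sqrt{dKT\log(KT/\gamma)}\big)$, in place of $O\big(K\sqrt{dT\log(KT/\gamma)}\big)$.

## 3 Discussion

The proof of Lemma 3 does not use the linear form of the losses, and it also works for $\eta=0$. With $\eta=0$ and $b=0$, it shows that for any bounded loss class a perturbed leader has regret at most twice the sequential Rademacher complexity, up to an arbitrarily small tolerance. This recovers the basic inequality of Rakhlin, Sridharan and Tewari (2015a) without a minimax theorem.

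Like the original theorems, our results are information-theoretic, since finding a near-worst tree may be intractable. We also leave open whether the nonparametric exponents of $T$ can be improved.

## A Calibration lemma

**Proof of Lemma 1.** The function $\tau\mapsto\sum_a(s_a-\tau)_+$ decreases continuously from $\infty$ to $0$, and strictly so while it is positive. Hence $\tau(s)$ exists and is unique.

If $\|s-s'\|_\infty\le r$, then $\sum_a(s'_a-\tau(s)-r)_+\le\gamma$, so $\tau(s')\le\tau(s)+r$. By symmetry $|\tau(s)-\tau(s')|\le r$, and therefore $\|\pi(s)-\pi(s')\|_\infty\le2r/\gamma$.

If $\sum_as_a=0$, then $\tau(s)\ge\max_as_a-\gamma\ge-\gamma$. Thus $\pi(s)_a=0$ whenever $s_a<-\gamma$, and $\pi(s)_a\le1$ always. ∎

## B Proofs from Section 2

### B.1 Proof of Lemma 3

Fix a round $t$. Write $n=T-t$, $L=L_{t-1}$ and $y(g)=\langle g(x_t),\ell_t\rangle$, so that $L_t=L+y$. Let $W$ and $(g_\sigma)$ be the algorithm's choices, and let $W'$ be any playout of depth $n$.

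Form a tree of depth $n+1$ with root $(x_t,\ell_t)$. Put the tree of $W$ on its $+1$ branch and the tree of $W'$ on its $-1$ branch. Use this tree in the definition of $\Phi_{n+1}(L)$, and on the $+1$ branch bound the supremum from below by its value at $g_\sigma$:
$$
\begin{aligned}
\Phi_{n+1}(L)+b(\ell_t)\ge{}&\tfrac12\,\mathbb E_\sigma\big[W(g_\sigma)-L(g_\sigma)+2y(g_\sigma)-4\eta\,y(g_\sigma)^2\big]\\
&+\tfrac12\,\mathbb E_\sigma\sup_g\big[W'(g)-L(g)-2y(g)\big].
\end{aligned}
$$
Apply Step 1 of the algorithm to the first line, and take the supremum over $W'$ in the second. By convexity of $\Phi_n$,
$$
\begin{aligned}
\Phi_{n+1}(L)+b(\ell_t)+\tfrac\delta2
&\ge\mathbb E_\sigma\big[y(g_\sigma)-2\eta\,y(g_\sigma)^2\big]+\tfrac12\Phi_n(L)+\tfrac12\Phi_n(L+2y)\\
&\ge\mathbb E_{s\sim p_t}\big[\langle s,\ell_t\rangle-2\eta\langle s,\ell_t\rangle^2\big]+\Phi_n(L_t).
\end{aligned}
$$
Sum over $t$. The potentials telescope, leaving $\Phi_T(0)$ on the left and $\Phi_0(L_T)=-\inf_gL_T(g)$ on the right. ∎

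### B.2 Proof of Lemma 4

**Two elementary inequalities.** Let $\theta>0$. For $k=1,\dots,M$, let $X_t^k$ be functions of $\sigma_{1:t}$ with $\mathbb E[e^{\theta X_t^k}\mid\sigma_{1:t-1}]\le1$. Jensen's inequality and iterated conditioning give
$$\mathbb E\max_k\sum_tX_t^k\le\frac1\theta\log\sum_k\mathbb E\,e^{\theta\sum_tX_t^k}\le\frac{\log M}{\theta}.\tag{1}$$
We also have
$$e^{-z}+e^{z-z^2}\le2\qquad\text{for all }z\ge0.\tag{2}$$
Indeed, for $z\ge1$ both terms are at most $1$. For $z\le1$, put $u=z-z^2/2\in[0,z]$. Then $e^{-z}\le1-u$, and $e^{z-z^2}\le1+u$ because $\log(1+u)\ge u-u^2/2\ge z-z^2$.

**The covers.** Fix a tree $(\mathbf x,\boldsymbol\ell)$ of depth $T$, and write $H=H_{\mathcal G}$. Let $r_j=2^{-j}\beta$, and let $J\ge0$ be the least index with $r_J\le4\alpha$. For $1\le j\le J$ we have $r_{j+1}>\alpha$. Since $H$ is nonincreasing,
$$\sum_{j=1}^Jr_j\sqrt{H(r_j)}\le2\sum_{j=1}^J\int_{r_{j+1}}^{r_j}\sqrt{H(\varepsilon)}\,d\varepsilon\le2I.\tag{3}$$

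For $1\le j\le\max\{J,1\}$, let $V_j$ be a smallest $r_j$-cover of $\mathcal G$ on $\mathbf x$. Set $V_0=\{(\mathbf v-\beta/2)_+:\mathbf v\in V_1\}$. Given $g$ and a path, choose $\mathbf v^j\in V_j$ as in Definition 1, and let $\mathbf v^0=(\mathbf v^1-\beta/2)_+$. Because $g\ge0$, along this path
$$0\le\mathbf v^0_t\le g(\mathbf x_t),\qquad\|g(\mathbf x_t)-\mathbf v_t^j\|_\infty\le r_j\quad(0\le j\le J).\tag{4}$$

For $1\le j\le J$ and every pair $(\mathbf v,\mathbf w)\in V_j\times V_{j-1}$, define
$$d^j_t(\mathbf v,\mathbf w)=\frac{\langle\mathbf v_t-\mathbf w_t,\boldsymbol\ell_t\rangle}{3r_j}\,\mathbf 1\{\|\mathbf v_t-\mathbf w_t\|_\infty\le3r_j\}.$$
This depends only on $\sigma_{1:t-1}$, and its absolute value is at most $\|\boldsymbol\ell_t\|_1$. By (4), the indicator equals $1$ for the pair $(\mathbf v^j,\mathbf v^{j-1})$ along the given path.

**The decomposition.** The function $h_{\sigma_t}(y)-2\sigma_ty=-4\eta y^2\mathbf 1\{\sigma_t=1\}$ is nonincreasing on $y\ge0$. Since $\boldsymbol\ell_t\ge0$, (4) gives
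$$
\begin{aligned}
h_{\sigma_t}(\langle g(\mathbf x_t),\boldsymbol\ell_t\rangle)
&\le h_{\sigma_t}(\langle\mathbf v^0_t,\boldsymbol\ell_t\rangle)+2\sigma_t\langle g(\mathbf x_t)-\mathbf v^0_t,\boldsymbol\ell_t\rangle\\
&\le h_{\sigma_t}(\langle\mathbf v^0_t,\boldsymbol\ell_t\rangle)+\sum_{j=1}^J6r_j\,\sigma_td^j_t(\mathbf v^j,\mathbf v^{j-1})+8\alpha\|\boldsymbol\ell_t\|_1.
\end{aligned}\tag{5}
$$
We sum over $t$ and maximize separately at each scale.

At the coarsest scale, (2) with $z=2\eta y$ says that $\mathbb E_{\sigma_t}e^{\eta h_{\sigma_t}(y)}\le1$ for every $y\ge0$. By (1),
$$\mathbb E\max_{\mathbf v\in V_0}\sum_th_{\sigma_t}(\langle\mathbf v_t,\boldsymbol\ell_t\rangle)\le\frac{H(\beta/2)}\eta.\tag{6}$$

At scale $j\ge1$ there are at most $e^{2H(r_j)}$ pairs. Since $\cosh u\le e^{u^2/2}$, inequality (1) applies to $X_t=\sigma_td^j_t(\mathbf v,\mathbf w)-\theta\|\boldsymbol\ell_t\|_1^2/2$ for any $\theta>0$. The subtracted term is the same for all pairs. Writing $Q=\mathbb E\sum_t\|\boldsymbol\ell_t\|_1^2$, we obtain
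$$\mathbb E\max_{\mathbf v,\mathbf w}\sum_t\sigma_td^j_t(\mathbf v,\mathbf w)\le\inf_{\theta>0}\Big(\frac{\theta Q}2+\frac{2H(r_j)}\theta\Big)=2\sqrt{Q\,H(r_j)}.\tag{7}$$

Combine (3) and (5)–(7), and subtract $\mathbb E\sum_tb(\boldsymbol\ell_t)$. The terms $8\alpha\|\boldsymbol\ell_t\|_1$ cancel, so the playout $W$ of our tree satisfies
$$\mathbb E\sup_gW(g)\le\frac{H(\beta/2)}\eta+24I\sqrt Q-6\lambda IQ\le\frac{H(\beta/2)}\eta+\frac{24I}\lambda .$$
The last step is the AM–GM inequality. Taking the supremum over trees proves the lemma. ∎

### B.3 Proofs of the theorems

**Proof of Theorem 2.** We may assume that $H_{\mathcal G}(\beta/2)$ and $I=I_{\mathcal G}(\alpha,\beta)$ are finite. If $I>0$, combine Lemmas 3 and 4 with $\delta=2I/(\lambda T)$.

If $I=0$, then $H_{\mathcal G}(\varepsilon)=0$ for all $\varepsilon>\alpha$. Applied to constant trees, this shows that $\|g(x)-g'(x)\|_\infty\le2\alpha$ for all $g,g'\in\mathcal G$ and all $x$. Following any fixed $g$ then gives regret at most $2\alpha\sum_t\|\ell_t\|_1$. ∎

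**Proof of Theorem 5.** The claim is trivial if its right side is infinite. It is also trivial if $\mu>1/K$, since then $\mu KT>T$. Otherwise we use the reduction of Section 2.

By Lemma 1, $\pi$ maps $\varepsilon$-covers of $\mathcal F$ to $(2\varepsilon/\gamma)$-covers of $\mathcal G$. With $\alpha'=2\alpha/\gamma$ and $\beta'=2\beta/\gamma$, it follows that
$$H_{\mathcal G}(\beta'/2)\le H_{\mathcal F}(\beta/2),\qquad I_{\mathcal G}(\alpha',\beta')\le\frac2\gamma I_{\mathcal F}(\alpha,\beta).$$

Let $\mathbb E_t$ denote expectation over $a_t$ given the past, $x_t$ and $\ell_t$. The definitions of $P_t$ and $\hat\ell_t$ give
$$\mathbb E_t\hat\ell_t=\ell_t,\qquad\mathbb E_t\|\hat\ell_t\|_1\le K,\qquad\mathbb E_t\|\hat\ell_t\|_1^2\le\frac K\mu,\qquad\mathbb E_t\ell_t(a_t)\le\langle q_t,\ell_t\rangle+\mu K.$$
Moreover $s_a^2\le s_a$ on the simplex, so
$$\mathbb E_t\,\mathbb E_{s\sim p_t}\langle s,\hat\ell_t\rangle^2=\sum_a\frac{\ell_t(a)^2\,\mathbb E_{s\sim p_t}s_a^2}{P_t(a)}\le\sum_a\frac{q_t(a)}{(1-K\mu)q_t(a)+\mu}\le K.$$
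The last step is Jensen's inequality: the function $q\mapsto q/((1-K\mu)q+\mu)$ is concave on $[0,1]$ and equals $1$ at $q=1/K$.

Fix $f\in\mathcal F$. Apply Theorem 2 at scales $\alpha',\beta'$ to the sequence $(x_t,\hat\ell_t)$, compare with $\pi\circ f$, and take expectations. Lemma 1 gives $\sum_t\langle\pi(f(x_t)),\ell_t\rangle\le L_T^\gamma(f)$, and hence
$$
\begin{aligned}
\mathbb E\sum_t\ell_t(a_t)-\mathbb E\,L_T^\gamma(f)\le{}&\mu KT+2\eta KT+\frac{H_{\mathcal F}(\beta/2)}\eta+\frac{16\alpha KT}\gamma\\
&+\frac2\gamma\Big(\frac{6\lambda KT}\mu+\frac{25}\lambda\Big)I_{\mathcal F}(\alpha,\beta).
\end{aligned}
$$
Choose
$$\eta=\sqrt{\frac{H_{\mathcal F}(\beta/2)}{2KT}}+\frac{\alpha}{2\gamma},\qquad\lambda=2\sqrt{\frac{\mu}{KT}}.$$
The two terms containing $\eta$ sum to at most $2\sqrt{2KT\,H_{\mathcal F}(\beta/2)}+\alpha KT/\gamma$. The last term equals $(49/\gamma)\sqrt{KT/\mu}\,I_{\mathcal F}(\alpha,\beta)$. Taking the infimum over $f$ completes the proof. ∎
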